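# How Much Must an Agent Tell Its Shield?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a probabilistic safety specification, no shield can be safe and also leave every safe policy unchanged. The obstacle is missing information, and it disappears if the agent announces real-valued risk budgets. This paper determines how many bits the agent needs to send. For horizon $H$, at most $N$ outcomes per step and $K$ possible messages per step, we (i) show that the unavoidable loss of safety is a shift of order $\sqrt H/K^{1/(N-1)}$ on the Gaussian quantile scale, (ii) show that on cyclic MDPs no fixed alphabet gives any guarantee, and characterize the growing alphabets that do, and (iii) find the exact limiting shift, $\pi\sqrt H/K$, for binary outcomes and agents that look one step ahead.

## 1 Introduction

A shield sits between an agent and a Markov decision process (MDP) and overrules choices that endanger a safety specification. When bad states must be avoided with certainty, a single shield makes every policy safe and modifies no safe policy [4]. When bad states may be reached with probability $\nu\in(0,1)$, Heck, Macák, Andriushchenko, Češka and Junges [1, Thm. 3] prove that these two guarantees are incompatible. The shield sees one path, so it cannot know whether the agent is also spending the permitted risk on other paths.

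*Agents that explain themselves.* The agent does know, and it could say so. In the shields of Hamel-De le Court et al. [2, 3], the agent divides a risk budget among the successor states before each step. This restores both guarantees, but each announcement is a vector of real numbers. Between silence and real vectors lies a natural question: *how many bits per step must an agent send to be left alone by a shield that does not trust it?*

*The price of short messages.* We require the shield to allow every policy of risk at most $\nu$, and we ask how much risk a lying agent can then cause. Suppose that each step has two outcomes and that there are $K$ messages. Rounding the budgets to a grid loses $O(1/K)$ per step, and hence $O(H/K)$ over $H$ steps. We show that the optimal loss is instead of order $\sqrt H/K$. A shield can afford to round large transfers of budget coarsely, because a martingale in $[0,1]$ makes few large moves on average.

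*Planning the messages gains only a constant.* The agent knows its whole policy and the shield has unbounded memory. The agent could therefore send information early, or choose roundings whose errors cancel later. We prove that no such scheme improves the order of the loss. On one MDP with three states, every shield with a fixed finite alphabet that allows all safe policies has risk one.

*An exact trade-off.* Our shields need only *local* advice, computed from the policy's risk at the immediate successors. For local advice and two outcomes, the optimal risk has the limiting form

$$\Phi\big(\Phi^{-1}(\nu)+\pi\sqrt H/K\big),$$

where $\Phi$ is the standard normal distribution function. For $\nu=0.01$ and $H=10^4$, this expression is about $0.022$ with ten bits per step, $0.14$ with eight, and $0.995$ with six.

**Table 1.** Worst-case risk of the best shield that allows all policies of risk at most $\nu$. The theorems give the side conditions.

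| | Advice per step | Risk | Where |
|---|---|---|---|
| known | none | above $\nu$ | [1] |
| known | a real vector | $\nu$ | [2, 3] |
| new | $K$ messages, horizon $H$ | $\Phi\big(\Phi^{-1}(\nu)+\Theta(\sqrt H/K^{1/(N-1)})\big)$ | Thm. 1 |
| new | $K_t$ messages at time $t$, no horizon | below $1$ iff $\sum_t K_t^{-2/(N-1)}<\infty$ | Cor. 2 |
| new | $K$ local messages, $N=2$ | $\Phi(\Phi^{-1}(\nu)+\pi\sqrt H/K)+o(1)$ | Thm. 2 |

*Contributions.* This paper provides (1) an extension of the framework of [1] to untrusted advice, (2) shields whose use of advice is optimal up to absolute constants, together with the matching lower bound, and (3) the sharp constant for local advice. The main text gives the constructions and the ideas. Full proofs are in App. A.

## 2 Preliminaries

*Markov decision processes.* An MDP $\mathcal M=(S,s_0,\mathrm{Act},\mathcal P)$ has finitely many states and actions and a set of bad states. A state is *absorbing* if its only action is a self-loop. Bad states are absorbing. The MDP has *horizon* $H$ if every path of length $H$ ends in an absorbing state. Every MDP has horizon $\infty$.

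A *choice* in state $s$ is a distribution $d$ over the available actions. An *outcome* $o=(\alpha,s_o)$ of $d$ has probability $p_o=d(\alpha)\mathcal P(s,\alpha,s_o)$. A *policy* $\sigma$ maps finite paths to choices. We reserve $\pi$ for the circle constant and write $[K]=\{1,\dots,K\}$.

A policy has *branching* $N$ if each of its choices has at most $N$ outcomes of positive probability. This includes all policies when at most $N$ transitions leave each state. It includes all deterministic policies when each action has at most $N$ successors.

*Risk.* Let $W_\sigma(\tau)$ be the probability of reaching a bad state when $\sigma$ is followed after the path $\tau$. Then

$$W_\sigma(\tau)=\sum_o p_oW_\sigma(\tau o).$$

The *risk* of $\sigma$ is $W_\sigma(s_0)$, and $\sigma$ is *$\nu$-safe* if its risk is at most $\nu$. Let $V(s)$ be the least risk attainable from $s$. We assume $V(s_0)\le\nu$ and $0<\nu<1$. Every state has a *safe choice*, one with $\sum_o p_oV(s_o)=V(s)$.

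*The Gaussian scale.* Let $\varphi=\Phi'$, $z=\Phi^{-1}$ and $I=\varphi\circ z$. We use the following standard facts: $z'=1/I$; the function $I$ is concave with $I(0)=0$; and $\Phi(-x)\le\varphi(x)/x$ for $x>0$. For $a\ge0$, put

$$F_a(y)=\Phi(z(y)-a).$$

This is an increasing convex bijection of $[0,1]$ with $F_a(y)\le y$. For $0<y<1$ and $\Delta>0$, direct calculation gives

$$F_a'(y)=e^{az(y)-a^2/2},\qquad F_a''(y)=\frac{aF_a'(y)}{I(y)},\tag{1}$$

$$G:=\frac{F_a(y)-F_{a+\Delta}(y)}{F_a'(y)}=I(y)\int_0^\Delta e^{(z(y)-a)u-u^2/2}\,du.\tag{2}$$

## 3 Shields with Advice

Fix alphabet sizes $1\le K_0\le K_1\le\cdots$. At time $t$, the agent submits a choice together with a message from $[K_t]$. It does so before the outcome is drawn.

**Definition 1 (Advised shield).** An *advised history* records a path, along with the message sent and the choice executed at each step. An *advised shield* maps an advised history, a message and a proposed choice to the choice that is executed.

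*Advice* is a function $m$ that assigns a message in $[K_t]$ to each path of length $t$. Running $\sigma$ with advice $m$ behind a shield yields a policy $\mathcal T(\sigma,m)$. The shield *allows* $\sigma$ if $\mathcal T(\sigma,m)=\sigma$ for some $m$. The *risk of the shield* is the supremum of the risk of $\mathcal T(\sigma,m)$ over all $\sigma$ and $m$.

> **Safety at $\rho$.** The shield has risk at most $\rho$.
>
> **Permissiveness at $\nu$.** The shield allows every $\nu$-safe policy of branching $N$.

Safety must hold for all policies and all advice, so nothing the agent says is trusted. For $K_t=1$, $\rho=\nu$ and sufficiently large $N$, these are the guarantees (S+) and (P+) of [1].

**Example 1.** In the counterexample of [1], a fair coin leads to $s_1$ or $s_2$. In $s_i$, the agent moves to the bad state with a probability $x_i$ of its choosing. For $\nu=1/2$, the safe policies are those with $x_1+x_2\le1$. Let message $j\in[K]$ request permission for $x_1\le j/K$ and $x_2\le1-(j-1)/K$. The shield that grants these requests allows every safe policy and has risk $\frac12+\frac1{2K}$.

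**Definition 2 (Optimal risk).** For an MDP, take the infimum of the risks of the advised shields that are permissive at $\nu$. Let $\rho(\nu)$ be the supremum of this value over all MDPs of horizon $H$.

The main result is that a single number governs $\rho(\nu)$. Put

$$\kappa_t=K_t^{1/(N-1)},\qquad \Gamma=\Big(\sum_{t<H}\kappa_t^{-2}\Big)^{1/2}.$$

**Theorem 1.** *Let $N\ge2$ and $2\le H\le\infty$.*

1. *If $\Gamma<\infty$ and $\kappa_0\ge5000$, then $\rho(\nu)\le\Phi(z(\nu)+3000\,\Gamma)$.*
2. *If $\Gamma<\infty$ and $|z(\nu)|\le\kappa_0\Gamma$, then $\rho(\nu)\ge\Phi(z(\nu)+\Gamma/30000)$.*
3. *If $\Gamma=\infty$, then $\rho(\nu)=1$. This holds on a fixed MDP with $N+1$ states, even if only deterministic policies have to be allowed.*

The constants are not optimized. For a constant alphabet, $\Gamma=\sqrt H/K^{1/(N-1)}$, and the condition in part 2 reads $|z(\nu)|\le\sqrt H$.

**Corollary 1.** *Let $\nu\le1/4$, $0<\varepsilon\le1$ and $2\ln(1/\nu)\le H<\infty$. The least constant alphabet size $K$ with $\rho(\nu)\le(1+\varepsilon)\nu$ satisfies*

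$$\log_2K=(N-1)\Big(\log_2\frac{\sqrt{H\ln(1/\nu)}}{\varepsilon}+O(1)\Big),$$

*where the $O(1)$ term is bounded by an absolute constant.*

**Corollary 2.** *Let $H=\infty$ and $\kappa_0\ge5000$. Then $\rho(\nu)<1$ if and only if $\sum_tK_t^{-2/(N-1)}<\infty$.*

For $N=2$, alphabets of order $\sqrt t\,\log t$ thus bring the risk as close to $\nu$ as desired. Alphabets of order $\sqrt{t\log t}$ give no guarantee at all.

## 4 Budget Shields

We use the budget mechanism of [2, 3], restricted to a finite menu.

**Definition 3 (Budget shield).** A *split* of $y\in[0,1]$ for an outcome distribution $p$ assigns a number $y_o\in[0,1]$ to each outcome of positive probability, such that $\sum_op_oy_o\le y$. A *codebook* lists at most $K_t$ splits for each triple $(t,y,p)$. A message $\mu$ and a choice $d$ are *admissible* if the $\mu$-th split for the outcome distribution of $d$ exists and has $y_o\ge V(s_o)$ for all $o$.

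A *budget shield* starts with a budget $y_0\ge V(s_0)$. It executes the proposed choice if that choice is admissible with the message, and a safe choice otherwise. After outcome $o$, it updates the budget as follows:

- If the executed choice is admissible with the message, the new budget is $y_o$, or $1$ if $p_o=0$.
- Otherwise the new budget is $V(s_o)$.

**Lemma 1.** *A budget shield has risk at most $y_0$.*

With an unlimited codebook, the agent would announce $y_o=W_\sigma(\tau o)$. With a finite one, it needs a reserve to pay for rounding. We measure the reserve on the Gaussian scale, by maintaining $W_\sigma(\tau)\le F_a(y)$ while $a$ slowly decreases. The convexity of $F_a$ then pays for the coarse rounding of large transfers.

**Lemma 2.** *Let $a>0$, $0<\Delta\le1$ and $a\Delta\le1/5$. For every $y\in[0,1]$ and every $p$ with at most $N$ outcomes, there is a list of at most $(1500/\sqrt{a\Delta})^{N-1}$ splits of $y$ with the following property. Whenever $w_o\in[0,1]$ and $\sum_op_ow_o\le F_{a+\Delta}(y)$, some listed split has $w_o\le F_a(y_o)$ for all $o$.*

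Applying Lemma 2 at every step proves part 1 of Theorem 1.

## 5 Limits of Advised Shields

The lower bound applies to all advised shields, whether or not they keep budgets.

**Definition 4 (Coin MDPs).** The MDP $\mathcal U_N$ has states $1,\dots,N$ and one bad state, and starts in state $1$. In each state $i\in[N]$, the action *flip* moves to a uniform state of $[N]$, and *crash* moves to the bad state.

The MDP $\mathcal U_{N,n}$ also counts steps. It offers only *flip* during the first $n$ steps. It then offers *crash* and *quit*, where *quit* leads to a good absorbing state. This MDP has horizon $n+1$, and all its policies have branching $N$.

Write $\Gamma_n^2=\sum_{t<n}\kappa_t^{-2}$.

**Lemma 3.** *Let $n\ge1$ and $|z(\nu)|\le2\kappa_0\Gamma_n$. Suppose an advised shield allows all $\nu$-safe policies of $\mathcal U_{N,n}$, or all deterministic $\nu$-safe policies of $\mathcal U_N$. Then its risk is at least $\Phi(z(\nu)+\Gamma_n/20000)$.*

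*Proof (sketch).* We label the tree of coin flips by a branching random walk with a small downward drift, and use the leaf labels as the risks of a policy. The drift makes this policy $\nu$-safe, although the root label exceeds $\nu$.

We then show that a shield whose remaining risk falls short of a label allows the subtree below it with probability exponentially small in the shortfall. At each node, the choice of message multiplies this probability by at most $K_t$. But the same message must serve $N$ independent subtrees, and the random labels rarely match the way that message divides the risk. This cancels the factor $K_t$. ∎

## 6 Local Advice

General advice may depend on the entire policy. An agent with a value function knows something more modest: its risk after each possible outcome.

**Definition 5 (Local advisor).** A *local advisor* computes the message at a path $\tau$ from the advised history, the current choice, and the vectors $(W_\sigma(\tau'o))_o$ for the prefixes $\tau'$ of $\tau$, including $\tau$ itself. Define $\rho^{\rm loc}(\nu)$ as in Definition 2, with the requirement that one local advisor supplies the advice for all policies that have to be allowed.

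The advice in Sect. 4 is local and $\rho\le\rho^{\rm loc}$, so Theorem 1 also holds for $\rho^{\rm loc}$. For two outcomes we can determine the constant.

**Theorem 2.** *Let $N=2$ and $K_t=K$, and fix $\nu$. If $H,K\to\infty$ with $\sqrt H/K\to\gamma\in(0,\infty)$, then*

$$\rho^{\rm loc}(\nu)\longrightarrow\Phi\big(z(\nu)+\pi\gamma\big).$$

*Proof (sketch).* A split is described by one number, the amount $c$ moved from the second outcome to the first. Suppose that $a^2$ decreases by $\lambda^2$ per step, and write $c=\ell\tan\alpha$ with $\ell=I(y)\lambda/(2a)$. To first order, the transfers that preserve $W_\sigma\le F_a(y)$ form an interval of angles of length $\lambda$. The policy can place this interval anywhere in $(-\pi/2,\pi/2)$. Hitting every such interval takes about $\pi/\lambda$ messages, so $\lambda\approx\pi/K$, and the initial shift is $\lambda\sqrt H$. ∎

## 7 Related Work

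*Probabilistic shields.* Our model extends that of Heck et al. [1], whose shields receive no advice. Their observation that allowed policies can be mixed along histories [1, Lemma 1] underlies our recursion (5).

Agent-chosen budgets and the argument for Lemma 1 come from Hamel-De le Court, Belardinelli and Goodall [2]. They were developed further for robust MDPs [3] and model-free learning [5]. These works use real-valued budgets, let the agent submit distributions over them, and state optimality in terms of return. We study finite messages and the exact preservation of policies. Communication budgets in safe multi-agent learning are treated in [6].

*Advice and restricted betting.* Counting advice bits per step is standard for online algorithms [7], where the advice is usually trusted. A single step of our problem resembles approximate membership [8], since a short message must name a small superset of the risky outcomes.

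Budget shields can also be read as betting strategies with restricted wagers. For wagers on a prescribed grid, the dividing line is summability of the mesh [9]. Our menus may depend on the history, and the dividing line becomes square summability.

*Gaussian potentials.* The map $y\mapsto\Phi(z(y)+a)$ is known from time-limited favourable games [10] and as the Wang transform [11]. Bobkov [12] used the function $I$ in an induction over coin flips. We are not aware of earlier bounds on the advice that a probabilistic shield requires.

## 8 Conclusions and Future Work

A shield can be permissive and almost safe if the agent sends about $\frac{N-1}{2}\log_2H$ bits per step, and in the worst case it needs that many. Without a horizon, the messages must grow with time.

*Future work.* Theorem 2 covers local advice and two outcomes. We do not know the sharp constant for general advice. Our lower bounds use history-dependent policies and forbid all interference with safe agents. It remains open how much advice is saved for finite-memory agents, or when rare interference is tolerated.

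## A Proofs

### A.1 Budget Shields

**Proof of Lemma 1.** The budget is a function of the advised history, and it is always at least $V$ of the current state. Its expectation does not increase in a step. For an admissible executed choice, this is the definition of a split. Any other executed choice is safe, so the expected new budget is $V(s)\le y$. The budget is nonnegative and equals $1$ in bad states. Hence the probability of being in a bad state at time $t$ is at most $y_0$, for every $t$. ∎

For a real vector $x$, write $P=\sum_i\max(x_i,0)$ and $Q=\sum_i\max(-x_i,0)$.

**Lemma 4.** *Let $N\ge2$ and $0<g\le R$. There is a set of at most $(450\sqrt{R/g})^{N-1}$ vectors in $\mathbb R^N$, each with coordinate sum zero, such that every $x$ with*

$$P\le R,\qquad Q\ge P+g+\frac{P^2}{2R}$$

*is coordinatewise at most one of them.*

*Proof.* Let $r_j=2^j\sqrt{gR}$ and $\delta_j=r_j^2/(8R)$. Given $x$, take the least $j\ge0$ with $P\le r_j$. Then $r_j<2R$. Also $Q-P\ge\delta_j$: for $j=0$ we have $\delta_0=g/8$, and for $j>0$ we have $P>r_j/2$.

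Raise negative coordinates until $Q=P+\delta_j$. Round every coordinate up to a multiple of $\delta_j/N$, which keeps the sum nonpositive. Then raise the first coordinate until the sum is zero. The result $c\ge x$ lies in $(\delta_j/N)\mathbb Z^N$ and has $\|c\|_1\le2(r_j+\delta_j)$.

Such a vector is determined by its first $k=N-1$ coordinates. By comparing volumes, an $\ell_1$-ball of radius $M$ about the origin of $\mathbb R^k$ contains at most $(2M+k)^k/k!\le(e(2M/k+1))^k$ integer points. Here $M=2N(q+1)$, where $q=r_j/\delta_j=8R/r_j>4$. Since $N\le2k$, level $j$ contributes at most

$$(e(8q+9))^k\le(28q)^k=\big(224\cdot2^{-j}\sqrt{R/g}\big)^k$$

vectors. Summing over $j$ proves the bound. ∎

**Proof of Lemma 2.** If $y\in\{0,1\}$ or there is only one outcome, the constant split $y_o=y$ suffices. Otherwise, abbreviate $z=z(y)$ and $I=I(y)$, and put

$$u_o=F_a^{-1}(w_o),\qquad x_o=p_o(u_o-y),\qquad R=2I/a.$$

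Apply Jensen's inequality to $\max(u_o,y)$, and the tangent bound at $y$ to $\min(u_o,y)$. With $G$ from (2), this gives

$$-G\,F_a'(y)\ \ge\ \sum_op_oF_a(u_o)-F_a(y)\ \ge\ F_a(y+P)-F_a(y)-Q\,F_a'(y).$$

By (1),

$$Q\ge G+\int_0^Pe^{a(z(y+u)-z(y))}\,du.$$

In particular $P\le Q\le y$. For $0\le u\le P$, concavity gives $I(y+u)\le2I$. Hence $z(y+u)-z(y)\ge u/(2I)$, and the integrand is at least $1+u/R$. Therefore

$$Q\ge P+G+\frac{P^2}{2R}.\tag{3}$$

We also need upper bounds on $P$. Clearly $P\le1-y$. The outcomes with $u_o>y$ give $P\,F_a'(y)\le\sum_op_oF_a(u_o)\le F_a(y)$, so

$$P\le I\,\frac{\Phi(z-a)}{\varphi(z-a)}\le\frac I{a-z}\qquad\text{if }z<a.\tag{4}$$

If $z\ge a/2$, then $P\le1-y\le I/z\le R$. If $z<a/2$, then (4) gives $P\le R$. We distinguish two cases, which depend only on $y$, $a$ and $\Delta$.

- Suppose $(a-z)\Delta\le1$. Then (2) gives $G\ge e^{-3/2}I\Delta\ge I\Delta/5$. By (3), Lemma 4 applies with the parameters $(I\Delta/5,\,R)$, whose ratio is $10/(a\Delta)$.
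- Suppose $(a-z)\Delta>1$. Integrating (2) only up to $1/(a-z)$ gives $G\ge I/(5(a-z))$, so $P\le5G$ by (4). Then $G\ge G/2+P^2/(50G)$. Lemma 4 applies with the parameters $(G/2,\,25G)$, whose ratio is $50\le10/(a\Delta)$.

In both cases, Lemma 4, applied with the actual number of outcomes, gives at most $(1500/\sqrt{a\Delta})^{N-1}$ vectors $c$. List the splits $y_o=\min(1,\,y+c_o/p_o)$, omitting those with a negative entry. A vector $c\ge x$ gives $y_o\ge u_o$, that is, $F_a(y_o)\ge w_o$. ∎

**Proof of Theorem 1, part 1.** Let $B=1500$, and set

$$\Delta_t=\frac{B}{\kappa_t^2\Gamma},\qquad a_t=B\Gamma+\sum_{t\le j<H}\Delta_j\in[B\Gamma,\,2B\Gamma].$$

For $t<H$, we have $\Delta_t\le B/\kappa_t\le1$ and

$$B^2/\kappa_t^2\le a_{t+1}\Delta_t\le2B^2/\kappa_t^2\le1/5.$$

So Lemma 2, with $a=a_{t+1}$ and $\Delta=\Delta_t$, provides at most $\kappa_t^{N-1}=K_t$ splits. Use these as the codebook. For choices with more than $N$ outcomes, and for $t\ge H$, list only the constant split. Start with $y_0=\Phi(z(\nu)+2B\Gamma)$. By Lemma 1, this bounds the risk.

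Let $\sigma$ be $\nu$-safe with branching $N$. We maintain $W_\sigma(\tau)\le F_{a_t}(y)$ on paths of length $t\le H$. This holds initially, because $F_{a_0}(y_0)=\nu$. Lemma 2 with $w_o=W_\sigma(\tau o)$ gives a message that preserves it. Outcomes of probability zero preserve it too, since they receive budget $1$. The message is admissible because

$$y_o\ge F_{a_{t+1}}(y_o)\ge W_\sigma(\tau o)\ge V(s_o).$$

From time $H$ on, the state is absorbing and there is nothing to modify. Thus $\sigma$ is allowed, and the advice is local. ∎

### A.2 Limits of Advised Shields

*Test policies.* For each $w\in(0,1)$, fix a *continuation* of risk $w$. In $\mathcal U_{N,n}$, it crashes with probability $w$ and quits otherwise. In $\mathcal U_N$, it is deterministic: it reads further flips as the base-$N$ digits of a uniform number, and crashes once the digits prove that this number is below $w$.

For $f:[N]^n\to(0,1)$, the policy $\sigma_f$ flips $n$ times and, after the outcomes $\omega$, plays the continuation for $f(\omega)$. Its risk is the mean of $f$.

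*Values of transcripts.* Fix an advised shield. A *transcript* $\theta=\mu_0i_0\cdots\mu_{t-1}i_{t-1}$ lists the messages and outcomes of $t\le n$ unmodified flips.

For $t=n$, let $Y(\theta)$ be the supremum of those $w$ whose continuation, with suitable advice, almost surely runs unmodified from $\theta$. For $t<n$, let $\mathrm{Pass}(\theta)$ be the set of messages with which the shield leaves *flip* unchanged, and put

$$Y(\theta)=\max_{\mu\in\mathrm{Pass}(\theta)}\ \frac1N\sum_{i=1}^NY(\theta\mu i).\tag{5}$$

Empty suprema and maxima are $-\infty$.

A transcript of length $n$ *covers* a number $w$ if $w\le Y(\theta)$. A transcript of length $t<n$ covers $f:[N]^{n-t}\to(0,1)$ if there is $\mu\in\mathrm{Pass}(\theta)$ such that $\theta\mu i$ covers $f(i,\cdot)$ for every $i$. Covering is a finite Boolean combination of inequalities, so it is a measurable condition on $f$. Writing $\emptyset$ for the empty transcript, we have three facts.

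- **(F1)** The shield has risk at least $Y(\emptyset)$. Indeed, an agent can send maximizing messages in (5) and then play nearly maximal continuations.
- **(F2)** If $\sigma_f$ runs unmodified under some advice, then every transcript produced by that advice covers the corresponding restriction of $f$.
- **(F3)** If $\theta$ covers $f$, then the mean of $f$ is at most $Y(\theta)$.

Facts (F2) and (F3) follow by backward induction on $t$.

**Proof of Lemma 3.** Let $L=\kappa_0\Gamma_n\ge1$, and define

$$r_t(w)=\frac{I(w)}{40\kappa_t\Gamma_n},\qquad\eta_t(w)=\frac{r_t(w)}{60\kappa_t},\qquad\Delta_t=\frac{10^{-4}}{\kappa_t^2\Gamma_n},\qquad a_t=\sum_{t\le j<n}\Delta_j.$$

Then $a_0=10^{-4}\Gamma_n\le10^{-4}L$ and $L\Delta_t\le10^{-4}$.

*Step 1: random labels.* We label the $N$-ary tree of depth $n$. The root has label $w_*=\Phi(z(\nu)+a_0/2)$. A node with label $w$ is *frozen* if $|z(w)|>4L$, and then all its descendants have label $w$. The children of any other node at depth $t<n$ have labels

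$$w_i=w-\eta_t(w)+r_t(w)(\xi_i-\xi_{i-1}),\qquad i\in[N].$$

Here $\xi_0=\xi_N=0$, and $\xi_1,\dots,\xi_{N-1}$ are independent, uniform on $[-\frac12,\frac12]$, and drawn afresh at each node. The children have mean $w-\eta_t(w)$. The vector $(w_1,\dots,w_{N-1})$ has density at most $r_t(w)^{-(N-1)}$. Let $f$ be the labelling of the leaves.

For $|x|\le4L$ and $|u|\le1/(15L)$, we have

$$\Big|\ln\frac{\varphi(x+u)}{\varphi(x)}\Big|\le\frac4{15}+\frac1{450}<\ln\frac43.$$

So at a node that is not frozen, changing $z(w)$ by $1/(15L)$ changes $w$ by at least $I(w)/(20L)$. On the other hand, $|w_i-w|\le2r_t(w)\le I(w)/(20L)$. Hence every $w'$ between $w$ and $w_i$ lies in $(0,1)$ and satisfies

$$|z(w')-z(w)|\le\frac1{15L},\qquad\frac34\le\frac{I(w')}{I(w)}\le\frac43.\tag{6}$$

*Step 2: $\sigma_f$ is always $\nu$-safe.* Consider a node at depth $t<n$ that is not frozen. Abbreviate $a=a_{t+1}$, $I=I(w)$, $r=r_t(w)$ and $\eta=\eta_t(w)$. By (1) and (6), $F_a''\le2aF_a'(w)/I$ between $w$ and each $w_i$. Taylor's theorem gives

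$$\frac1N\sum_iF_a(w_i)\le F_a(w)-F_a'(w)\Big(\eta-\frac{4ar^2}I\Big).$$

We have $\eta\ge4I\Delta_t$ and $4ar^2/I\le I\Delta_t/400$. By (2),

$$\frac{F_a(w)-F_{a_t}(w)}{F_a'(w)}\le I\Delta_te^{4L\Delta_t}\le2I\Delta_t.$$

Therefore $\frac1N\sum_iF_{a_{t+1}}(w_i)\le F_{a_t}(w)$.

At a frozen node, $w\le F_{a_t}(w)+a_0\varphi(3L)$. At a leaf, $w=F_{a_n}(w)$. By backward induction, the leaves below any node have mean at most $F_{a_t}(w)+a_0\varphi(3L)$. At the root, using $|z(\nu)|\le2L$,

$$\operatorname{mean}(f)\le\Phi\Big(z(\nu)-\frac{a_0}2\Big)+a_0\varphi(3L)\le\nu-\frac{a_0}2\varphi(2.5L)+a_0\varphi(3L)\le\nu.$$

*Step 3: a shortfall makes covering unlikely.* Let $\theta$ be any fixed transcript of length $t$. Grow a random subtree from a node at depth $t$ with label $w$. We claim that if $\delta:=w-Y(\theta)>0$, then

$$\Pr[\theta\text{ covers the leaf labels of the subtree}]\le e^{-\delta/\eta_t(w)}.\tag{7}$$

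We use backward induction on $t$. By (F3), the probability is zero at leaves, at frozen nodes, and when $Y(\theta)=-\infty$.

In the remaining case, write $r=r_t(w)$ and $\eta=\eta_t(w)$, and fix $\mu\in\mathrm{Pass}(\theta)$. We may assume that all $Y(\theta\mu i)$ are finite, since otherwise $\mu$ cannot witness covering. Put

$$x_i=w_i-Y(\theta\mu i),\qquad X=\sum_i\max(x_i,0).$$

By (5), $\sum_ix_i\ge N(\delta-\eta)$. This implies

$$\frac XN\ge\delta-\eta,\qquad X=\frac12\sum_i(|x_i|+x_i)\ge\frac12\sum_i|x_i|-\frac{N\eta}2.$$

Since $\kappa_{t+1}\ge\kappa_t$, (6) gives $\eta_{t+1}(w_i)\le4\eta/3$. Given the children's labels, their subtrees are independent. By the induction hypothesis, the conditional probability that $\theta\mu i$ covers the $i$-th subtree for every $i$ is at most

$$e^{-3X/(4\eta)}\le e^{-X/(N\eta)}\,e^{-X/(4\eta)}\le e^{-\delta/\eta}\,e^{1+N/8}\prod_{i<N}e^{-|x_i|/(8\eta)}.$$

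By the density bound, the last product has expectation at most $(16\eta/r)^{N-1}$. Since $1+N/8\le\frac54(N-1)$, the message $\mu$ witnesses covering with probability at most

$$e^{-\delta/\eta}\Big(\frac{16e^{5/4}}{60\kappa_t}\Big)^{N-1}\le\frac{e^{-\delta/\eta}}{K_t}.$$

A union bound over the messages proves (7).

*Step 4: conclusion.* By Step 2 and (F2), the empty transcript covers every realization of $f$. By (7), this forces $Y(\emptyset)\ge w_*$. Now apply (F1). ∎

**Proof of Theorem 1, parts 2 and 3.** Suppose $\Gamma<\infty$. Choose $1\le n<H$ with $\Gamma_n^2\ge\Gamma^2/2$. For finite $H$, the value $n=H-1$ works because $\kappa_t$ is nondecreasing. Lemma 3 on $\mathcal U_{N,n}$ gives part 2, since $20000\sqrt2<30000$.

If $\Gamma=\infty$, then Lemma 3 applies on $\mathcal U_N$ for all large $n$, and its bound tends to $1$. ∎

**Proof of Corollaries 1 and 2.** For $y\le1/2$, the standard Gaussian tail estimates give $|z(y)|\le\sqrt{2\ln(1/y)}$ and $I(y)=\Theta(y\sqrt{\ln(1/y)})$. Under the assumptions of Corollary 1, part 2 of Theorem 1 therefore applies, and

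$$z((1+\varepsilon)\nu)-z(\nu)=\int_\nu^{(1+\varepsilon)\nu}\frac{dy}{I(y)}=\Theta\Big(\frac\varepsilon{\sqrt{\ln(1/\nu)}}\Big).$$

By parts 1 and 2, the least sufficient $K$ has $K^{1/(N-1)}=\Theta(\sqrt{H\ln(1/\nu)}/\varepsilon)$. The requirement $\kappa_0\ge5000$ is absorbed in the constant. Corollary 2 combines parts 1 and 3. ∎

### A.3 Local Advice

**Proof of Theorem 2.** Fix small $\varepsilon,\delta>0$. Both halves of the proof use shifts with $a_t^2=a_{t+1}^2+\lambda^2$, where $\lambda=\Theta(1/K)$. At the steps we analyse, $y$ lies in a fixed compact subset of $(0,1)$, and $a=a_{t+1}$ lies in a fixed compact subset of $(0,\infty)$. All asymptotic estimates are uniform on these sets. Put

$$\ell=\frac{I(y)\lambda}{2a}=\Theta(1/K),\qquad D(u)=\frac{F_a(y+u)-F_a(y)}{F_a'(y)}-u.$$

The function $D$ is convex and nonnegative, and $D(0)=0$. By (1) and (2), with $\Delta=a_t-a_{t+1}$,

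$$D(u)=\frac\lambda{4\ell}u^2+O(|u|^3),\qquad G=\ell\lambda+O(K^{-4}).\tag{8}$$

If $P=\ell\tan\alpha$ and $Q=\ell\tan\beta$ with $|\beta-\alpha|<\pi/2$, then

$$Q-P=\tan(\beta-\alpha)\,\big(\ell+PQ/\ell\big).\tag{9}$$

*Upper bound.* Let $\lambda=(1+2\varepsilon)\pi/K$, $\lambda'=(1+\varepsilon)\pi/K$ and $a_t^2=\varepsilon^2+(H-t)\lambda^2$. We use a budget shield with $y_0=\Phi(z(\nu)+a_0)$.

For $y\in[\delta,1-\delta]$ and two outcomes, list the splits $(y+c/p_1,\ y-c/p_2)$ for

$$c\in\{\ell\tan(j\lambda'):j\in\mathbb Z,\ |j\lambda'|<\pi/2\}\ \cup\ \big(K^{-1/2}\mathbb Z\cap[-1,1]\big).$$

As before, cap entries at $1$ and omit splits with a negative entry. There are at most $K/(1+\varepsilon)+2\sqrt K+2\le K$ splits for large $K$. For any other number of outcomes, list the constant split.

We show that the agent can preserve $W_\sigma(\tau)\le F_{a_t}(y)$. Define $x_o$, $P$ and $Q$ as in the proof of Lemma 2. If $P=0$, then $c=0$ works. Otherwise (3) gives $Q>P$, and by symmetry we may assume $x_1=P$ and $x_2=-Q$. We need a listed $c\in[P,Q]$.

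If the uniform grid misses $[P,Q]$, then $Q-P\le K^{-1/2}$. By (3), $P$ and $Q$ are then $O(K^{-1/4})$. The invariant at time $t$ says that

$$Q-P\ge G+p_1D(P/p_1)+p_2D(-Q/p_2).$$

The last two terms sum to at least $(1-o(1))\lambda P^2/\ell$:

- If $p_1,p_2\ge1/4$, this follows from (8) and $P^2/p_1+Q^2/p_2\ge4P^2$.
- If some $p_o<1/4$, it follows from (8) and the convexity bound $p_oD(x_o/p_o)\ge D(4x_o)/4$.

Since $PQ-P^2=o(Q-P)$ and $\lambda/\ell=\Theta(1)$, we obtain

$$Q-P\ge(1-o(1))\,\lambda\,(\ell+PQ/\ell).$$

By (9), the angles $\arctan(P/\ell)$ and $\arctan(Q/\ell)$ differ by at least $\lambda'$ for large $K$. So $[P,Q]$ contains a listed tangent value, as required.

It remains to handle the first time at which the budget lies outside $[\delta,1-\delta]$. If it exceeds $1-\delta$, raise it to $1$ and allow everything afterwards. If it is below $\delta$, switch to the shield of Theorem 1, part 1, for threshold $\delta$, started in the current state. That shield allows the rest of $\sigma$, whose remaining risk is at most $\delta$.

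In either case the budget is raised only once, by at most

$$\delta'=\Phi\big(z(\delta)+3000(\gamma+1)\big).$$

The proof of Lemma 1 then bounds the risk by $y_0+\delta'$, on every MDP of horizon $H$. All the advice is local. Letting $K\to\infty$, then $\delta\to0$ and $\varepsilon\to0$, gives

$$\limsup\rho^{\rm loc}(\nu)\le\Phi(z(\nu)+\pi\gamma).$$

*Lower bound.* Let $n=H-1$. Fix a shield on $\mathcal U_{2,n}$ and a local advisor with which it allows all $\nu$-safe policies. Define $Y$ as in App. A.2. Let $\lambda=(1-2\varepsilon)\pi/K$, $\lambda'=(1-\varepsilon)\pi/K$ and $a_t=\lambda\sqrt{n-t}$.

Suppose that $Y(\emptyset)+\delta<F_{a_0}^{-1}(\nu)$. We descend the tree with a transcript $\theta$ and a label $w$, starting from $(\emptyset,\nu)$, and maintain

$$Y(\theta)+\delta<y:=F_{a_t}^{-1}(w).\tag{10}$$

We stop as soon as $Y(\theta)<w$. This happens by depth $n$, because $a_n=0$.

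Before we stop, $y-w>\delta$. Hence $a_t\ge\delta$ and $\delta\le y\le\Phi(z(1-\delta)+a_0)$. So $y$ and $a=a_{t+1}$ lie in compact sets as required, and $w$ is bounded away from $0$ and $1$.

For each message $\mu$ with finite values $Y(\theta\mu1)$ and $Y(\theta\mu2)$, put $c_\mu=(Y(\theta\mu1)-Y(\theta\mu2))/4$. Every message is in $\mathrm{Pass}(\theta)$, because *flip* is the only action. So (5) and (10) give

$$Y(\theta\mu1)+\delta<y+2c_\mu,\qquad Y(\theta\mu2)+\delta<y-2c_\mu.$$

The angles $\arctan(c_\mu/\ell)$ cut the interval of length $(1-\varepsilon/2)\pi$ centred at zero into at most $K+1$ pieces. For large $K$, one piece contains an open interval $(\alpha,\beta)$ of length $\lambda'$ with none of these angles in it. Put

$$P=\ell\tan\alpha,\qquad Q=\ell\tan\beta,\qquad u_1=y+2P,\qquad u_2=y-2Q.$$

Here $P$ and $Q$ may be negative. Each $c_\mu$ is at most $P$ or at least $Q$. Hence every message, including those with a value $-\infty$, has an outcome $i$ with

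$$Y(\theta\mu i)+\delta<u_i.\tag{11}$$

We have $P,Q=O(1/K)$, $Q-P=O(K^{-2})$, and

$$\ell+PQ/\ell=\frac{\ell\cos\lambda'}{\cos\alpha\cos\beta}=\Theta(1/K).$$

By (8) and (9),

$$\begin{aligned}\frac{\frac12\big(F_a(u_1)+F_a(u_2)\big)-w}{F_a'(y)}&=G+P-Q+\frac{D(2P)+D(-2Q)}2\\&=(\lambda-\tan\lambda')\,(\ell+PQ/\ell)+O(K^{-3}).\end{aligned}$$

For large $K$, this is negative and of order $K^{-2}$. Adding a common positive constant to $F_a(u_1)$ and $F_a(u_2)$ therefore gives labels $w_1,w_2\in(0,1)$ with mean $w$ and $F_a^{-1}(w_i)\ge u_i$.

Present $(w_1,w_2)$ to the advisor, and let $\mu$ be its message. Descend to an outcome $i$ that satisfies (11), with transcript $\theta\mu i$ and label $w_i$. This preserves (10). Below the other outcome, let $f$ be the constant $w_{3-i}$. When we stop, let $f$ be the constant $w$ below the current node.

The policy $\sigma_f$ has risk exactly $\nu$. Its successor risks along our path are the ones we presented, so the advisor produces our final transcript $\theta$. By (F2) and (F3), $Y(\theta)\ge w$, which contradicts the stopping rule.

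By (F1), the shield therefore has risk at least $\Phi(z(\nu)+\lambda\sqrt{H-1})-\delta$ for large $K$. Letting $K\to\infty$ and then $\delta,\varepsilon\to0$ completes the proof. ∎
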